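# Hidden Diffusion Nonlinear ICA: Identifiability without Change-Points or Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) is identifiable when the components are modulated by a hidden Markov chain with finitely many states. Many signals have no such regimes: their distribution drifts continuously, often in cycles. We let the hidden state be a nondegenerate diffusion on a compact manifold, with unknown dimension, noise and drift, sampled at a fixed interval. We prove that the law of the observations determines the state space, the emission distribution of every state, and hence the independent components. The emissions are nonparametric and distinct, but may be linearly dependent. The diffusion need not be reversible or slow. Apart from countably many sampling intervals, the result holds for every such diffusion once a single emission probability is a generic function of the state. No genericity is needed when the drift averages to zero along geodesics, as every drift does on a negatively curved manifold or in the interior of a reflecting box. The proof reads the emissions off the eigenvalue asymptotics of non-self-adjoint operators that the data determine.

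## 1 INTRODUCTION

Nonlinear ICA seeks the independent components behind an unknown nonlinear mixture. The problem is ill-posed for i.i.d. data (Hyvärinen and Pajunen, 1999), but becomes identifiable when an observed auxiliary variable modulates the components (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020). Hälvä and Hyvärinen (2020) made this approach unsupervised by replacing the auxiliary variable with the state of a finite Hidden Markov Model (HMM).

One of their objections to segmenting data by hand was that a signal may have no change-points. A finite HMM still assumes that it has. Volatility, arousal and the phase of a neural rhythm vary continuously, and the usual model for such quantities is a stochastic differential equation. Rhythms also have a direction, so the model should allow irreversible dynamics.

The finite-state theory does not extend directly to this setting. A chain with a smooth, positive, full-rank transition density and distinct emissions can produce exactly i.i.d. observations (Section 2.2). Irreversible diffusions add two further difficulties. Their eigenfunctions need not form a basis, and sampling reveals the imaginary parts of their eigenvalues only modulo $2\pi$.

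We prove identifiability using only the *moduli* of eigenvalues. Let $A$ be the transition operator, and let $a(c)$ be the mean of a positive test function of the observation in state $c$. We show that the data determine the eigenvalues $\omega_k(a)$ of the operator $aA$. We then prove a law of Szegő type: for typical $a$,

$$\limsup_{n\to\infty}\; n\log\frac{\sum_k|\omega_k(a)|^{1/n}}{\sum_k|\omega_k(1)|^{1/n}}=\kappa+\int\log a\,dm. \tag{1}$$

Here $m$ is the normalized volume of the hidden state space, and $\kappa$ does not depend on $a$. The moments of the data are linear in each test function, but the right side of (1) is not. Varying the test function therefore reveals the individual emission distributions. The hidden state can then be treated as an observed auxiliary variable.

To our knowledge, this is the first identifiability theorem for nonlinear ICA driven by a hidden irreversible diffusion with nonparametric dynamics and emissions. Its main step applies to state-space models with any observation space, including a finite alphabet.

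## 2 BACKGROUND

### 2.1 NONLINEAR ICA AND IDENTIFIABILITY

Let $\mathbf x=\mathbf f(\mathbf s)$, where the $N$ components of $\mathbf s$ are independent given a variable $c$. If the conditional laws of $\mathbf x$ are known and vary enough with $c$, they determine the components up to order and scalar transformations (Hyvärinen et al., 2019). When $c$ is hidden, the task is to find those conditional laws.

Hälvä and Hyvärinen (2020) did this for a known finite number of states, a full-rank transition matrix and linearly independent emissions. Later work allows richer dynamics within a regime, but keeps the number of regimes finite (Song et al., 2023; Balsells-Rodas et al., 2026; Hulsman et al., 2026). Hälvä et al. (2021) allow general temporal structure for component processes that are unconditionally independent, which a shared hidden state generally violates. Wang et al. (2026) identify a latent diffusion from nonlinear mixtures of its own coordinates in two environments. In our model there is one time series, and the diffusion only selects the distribution from which each observation is drawn.

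### 2.2 HIDDEN MARKOV MODELS AND IDENTIFIABILITY

Building on Allman et al. (2009), Gassiat et al. (2016) identified finite nonparametric HMMs with a full-rank transition matrix and linearly independent emissions. Alexandrovich et al. (2016) showed that, for ergodic chains, distinct emissions suffice.

For continuous states, Gassiat et al. (2020) treat observations that equal the state plus independent noise. Hu and Schennach (2008) and Hu and Shum (2012) assume injective emission operators and argue by diagonalization. Injectivity fails for finite alphabets. It also fails for a Gaussian whose mean and variance vary freely, because its density solves the heat equation in those parameters. One could try to diagonalize using the whole past and future instead. The change of basis is then unbounded, so uniqueness of spectral resolutions cannot simply be invoked. We use only isolated eigenvalues, for which no such issue arises.

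Some structure in the dynamics is needed, as the following example shows.

**Example.** On $\mathbb R^2/2\pi\mathbb Z^2$, let $c^{(t+1)}=Jc^{(t)}+\epsilon^{(t)}$, with $J=\begin{pmatrix}1&1\\1&2\end{pmatrix}$, standard Gaussian noise and uniform $c^{(0)}$. The transition operator is injective and has dense range. Emit one of eight letters, with probabilities $(1\pm\cos c_j)/8$ and $(1\pm\sin c_j)/8$ for $j=1,2$. Distinct states have distinct emissions.

For $k_t\in\{0,\pm e_1,\pm e_2\}$, the mean of $\prod_t e^{ik_t\cdot c^{(t)}}$ vanishes unless $\sum_tJ^tk_t=0$. Pair this sum with $(1,\phi)$, where $\phi$ is the golden ratio. This is an eigenvector of $J$ with eigenvalue $\phi^2$. If $k_n$ is the last nonzero term, it contributes at least $\phi^{2n}$ in modulus, and the earlier terms contribute at most $\phi^{2n}-1$. So the sum vanishes only if every $k_t=0$, and the letters are i.i.d. uniform.

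## 3 NONLINEAR ICA FOR CONTINUOUSLY NONSTATIONARY DATA

### 3.1 MODEL DEFINITION

The state space $M$ is a compact connected manifold without boundary, of dimension $d\ge1$. Every nondegenerate diffusion on $M$ with smooth coefficients has a generator

$$L=\Delta+b\cdot\nabla,$$

where $\Delta$ is the Laplacian of a Riemannian metric determined by the noise, and $b$ is a smooth vector field, the drift. We also allow the *box*: a rectangular box in $\mathbb R^d$ with the Euclidean metric, reflecting walls, and any smooth drift that vanishes near the walls.

Let $m$ be the normalized volume. The diffusion starts from its stationary law $\pi$, which has a positive continuous density with respect to $m$. Time is measured in sampling intervals, so the states $c^{(t)}$ have transition operator $A=e^L$. It acts on the complex space $L^2(m)$.

Given the states, the observations $\mathbf x^{(t)}$ are independent, with laws $Q_{c^{(t)}}$ on a Polish space. For bounded measurable $\varphi$, write

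$$Q\varphi(c)=\int\varphi\,dQ_c .$$

We fix $r\in\{0,1,\dots,\infty\}$ and assume that every $Q\varphi$ belongs to $C^r(M)$. We call $(M,L,Q)$ a *hidden diffusion model*.

It is a *hidden diffusion nonlinear ICA* if $Q_c$ is the law of $\mathbf x$ in

$$p(\mathbf s\mid c)=\prod_{i=1}^Np_i(s_i\mid c),\qquad \mathbf x=\mathbf f(\mathbf s). \tag{2}$$

Here each $p_i(\cdot\mid c)$ is a positive $C^2$ density, and $\mathbf f$ is a $C^2$ diffeomorphism of $\mathbb R^N$. All of $M$, $L$, the $p_i$ and $\mathbf f$ are unknown.

### 3.2 OBSERVABLE OPERATORS

As in Jaeger (2000), attach to each test function the operator $T_\varphi u=(Q\varphi)\,Au$. It is compact, and $T_1=A$. The Markov property gives

$$\mathbb E\prod_{t=1}^n\varphi_t(\mathbf x^{(t)})=\int T_{\varphi_1}\cdots T_{\varphi_n}1\,d\pi. \tag{3}$$

A product of these operators, possibly empty, is called a *word*.

## 4 IDENTIFIABILITY THEORY

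We first identify the emissions of a general hidden diffusion model. We then deduce identifiability of the components, and finally treat the Gaussian case. Hats mark the objects of a second model.

### 4.1 DEFINITIONS

**Definition 1.** Let $\gamma_v$ be the geodesic with initial unit velocity $v$, reflected at the walls in the box. Put

$$\beta_\ell(v)=\frac1\ell\int_0^\ell\big\langle b(\gamma_v(\tau)),\dot\gamma_v(\tau)\big\rangle\,d\tau .$$

By the mean ergodic theorem, $\beta_\ell$ converges to some $\beta_\infty$ in $L^2$ of the normalized Liouville measure. The drift *averages out* if $\beta_\infty=0$.

For a continuous complex function $a$ on $M$, list the eigenvalues $\omega_k(a)$ of $u\mapsto aAu$ by decreasing modulus, with algebraic multiplicity, adding zeros if the list is finite. Set

$$Z_\alpha(a)=\sum_k|\omega_k(a)|^\alpha,\qquad F_n(a)=n\log\frac{Z_{1/n}(a)}{Z_{1/n}(1)},\qquad F(a)=\limsup_{n\to\infty}F_n(a).$$

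The sums converge for every $\alpha>0$ (Appendix C).

**Definition 2.** For complex $V\in C^r(M)$, let

$$R(V)=F(e^V)-\int\operatorname{Re}V\,dm,\qquad \kappa=\sup_V R(V).$$

The function $e^V$ is *typical* if $R(V)=\kappa$.

Theorem 2 below justifies this name.

### 4.2 GENERAL RESULT

**Theorem 1.** *Suppose that two hidden diffusion models each satisfy:*

- *(i) No two distinct eigenvalues of $L$ differ by an integer multiple of $2\pi i$.*
- *(ii) The distributions $Q_c$, $c\in M$, are distinct.*
- *(iii) The drift averages out, or $Q\varphi_0$ is typical for some bounded $\varphi_0$ with $\inf\varphi_0>0$.*

*If their observed processes have the same law, then $d=\hat d$ and there is a volume-preserving homeomorphism $\Psi:M\to\hat M$ such that*

$$\hat Q_{\Psi(c)}=Q_c\qquad\text{for every }c\in M .$$

*Suppose also that the emissions are linearly independent, meaning that $\int Q_c\,\nu(dc)=0$ only for the zero signed measure $\nu$. Then $(\Psi(c^{(t)}))_t$ and $(\hat c^{(t)})_t$ have the same law.*

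The proof rests on two results, proved in Appendices B and C.

**Lemma 1.** *Under (i) and (ii), the observed law determines the nonzero eigenvalues of every $T_\varphi$, with their algebraic multiplicities.*

**Theorem 2.** *The following hold for every diffusion of Section 3.1.*

- *(a) $Z_\alpha(1)\sim\operatorname{vol}(M)(4\pi\alpha)^{-d/2}$ as $\alpha\to0$, and $0\le\kappa\le\frac d4\|\beta_\infty\|_2^2$. In particular, the constant $1$ is typical if the drift averages out.*
- *(b) The positive typical functions form a dense $G_\delta$ subset of the positive functions in $C^r(M)$.*
- *(c) Let $V_z\in C^r(M)$ depend holomorphically, in the supremum norm, on $z$ in a connected open subset of $\mathbb C$. If $e^{V_z}$ is typical for one $z$, it is typical for all $z$ outside a polar set.*

*Proof of Theorem 1.* Let $\mathcal D$ be the convex set of bounded measurable complex functions $\varphi$ with $\inf\operatorname{Re}\varphi>0$. For $\varphi\in\mathcal D$, the principal logarithm $\log Q\varphi$ lies in $C^r(M)$ and depends holomorphically on $\varphi$. Lemma 1 gives

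$$Z_\alpha(1)=\hat Z_\alpha(1),\qquad F(Q\varphi)=\hat F(\hat Q\varphi). \tag{4}$$

By Theorem 2(a), the two state spaces have the same dimension and volume.

By (iii) and Theorem 2(a), there are $\varphi_0,\hat\varphi_0\in\mathcal D$ such that $Q\varphi_0$ and $\hat Q\hat\varphi_0$ are typical in their respective models. The set of $z$ with $(1-z)\varphi_0+z\hat\varphi_0\in\mathcal D$ is open and convex, and contains $0$ and $1$. Applying Theorem 2(c) in both models gives a single $\varphi_1\in\mathcal D$ for which $Q\varphi_1$ and $\hat Q\varphi_1$ are both typical.

Now take any $\psi\in\mathcal D$ and put $\psi_z=(1-z)\varphi_1+z\psi$. By Theorem 2(c) and (4),

$$\kappa+\int\log|Q\psi_z|\,dm=\hat\kappa+\int\log|\hat Q\psi_z|\,d\hat m$$

for all $z$ with $\psi_z\in\mathcal D$ outside a polar set. Both sides are continuous in $z$, so equality holds at $z=1$.

The choice $\psi=1$ gives $\kappa=\hat\kappa$. Next choose $\psi=1+\zeta\varphi$, with $\varphi$ real and bounded and $\zeta$ real and small. Comparing power series in $\zeta$ gives

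$$\int(Q\varphi)^n\,dm=\int(\hat Q\varphi)^n\,d\hat m\qquad(n\ge1).$$

Thus the bounded variables $Q\varphi$ and $\hat Q\varphi$ have the same distribution. Since $Q$ is linear, the Cramér–Wold theorem extends this to finite collections of test functions. So the random measure $Q_c$ with $c\sim m$ has the same law as $\hat Q_{\hat c}$ with $\hat c\sim\hat m$.

By (ii) and compactness, $c\mapsto Q_c$ is a homeomorphism onto its image in the weak topology. That image is the support of the common law, because $m$ has full support. The same is true of $\hat Q$. Hence $\Psi=\hat Q^{-1}\circ Q$ is a homeomorphism that carries $m$ to $\hat m$.

Finally, if the emissions are linearly independent, the functions $Q\varphi$ are dense in $C(M)$ by the Hahn–Banach theorem. Their tensor products then span a dense subspace of $C(M^n)$. By (3), these products have the same expectations under $(c^{(t)})$ and $(\Psi^{-1}(\hat c^{(t)}))$. ∎

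#### 4.2.1 Comments on the assumptions of Theorem 1

Assumption (i) excludes exact aliasing. Changing the sampling interval multiplies $L$ by a scalar, and $L$ has countably many eigenvalues. So (i) holds for all but countably many intervals. The interval may be arbitrarily long.

Assumption (ii) is that of Alexandrovich et al. (2016). It is much weaker than linear independence.

The drift averages out, so that (iii) places no restriction on the emissions, in each of these cases:

- $b$ is a gradient, which is the reversible case.
- $b$ is arbitrary and the geodesic flow is ergodic, as it is in negative curvature (Anosov, 1967). Then $\beta_\infty$ is the mean of $\langle b,v\rangle$, an odd function of $v$.
- $M$ is a flat torus and $\int b\,dm=0$, since almost every straight line equidistributes.
- $M$ is the box, with any drift allowed in Section 3.1 (Appendix D).

For every other diffusion, Theorem 2(b) shows that (iii) holds when one probability $c\mapsto Q_c(U)$ is a generic function with values in $(0,1)$: take $\varphi_0=1+\mathbf 1_U$. As in the embedding theorem of Takens (1981), this is a condition on how the state is observed. It is required of both models being compared.

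### 4.3 IDENTIFIABILITY OF THE INDEPENDENT COMPONENTS

Fix $c_0\in M$, and let $w_i(s_i,c)=\log p_i(s_i\mid c)-\log p_i(s_i\mid c_0)$. Primes denote derivatives in $s_i$.

**Theorem 3.** *Suppose that two hidden diffusion nonlinear ICA models satisfy (i)–(iii) and have the same observed law. Suppose that the first also satisfies:*

- *(iv) For a dense set of $\mathbf s\in\mathbb R^N$, the vectors $\big(w_i'(s_i,c),w_i''(s_i,c)\big)_{i\le N}$, $c\in M$, span $\mathbb R^{2N}$.*

*Then $\mathbf f^{-1}\circ\hat{\mathbf f}$ is a permutation of the coordinates followed by an invertible transformation of each coordinate.*

*Proof.* Theorem 1 matches the states of the two models, and the rest is the argument of Hyvärinen et al. (2019). Put $\mathbf h=\mathbf f^{-1}\circ\hat{\mathbf f}$. The Jacobians cancel in the density ratio of $Q_c$ to $Q_{c_0}$, so

$$\sum_iw_i(h_i(\mathbf y),c)=\sum_j\log\frac{\hat p_j(y_j\mid\Psi(c))}{\hat p_j(y_j\mid\Psi(c_0))}.$$

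Differentiating in $y_j$ and $y_k$, with $j\ne k$, gives

$$\sum_i\big(w_i''\,\partial_jh_i\,\partial_kh_i+w_i'\,\partial_j\partial_kh_i\big)=0\qquad\text{for all }c .$$

By (iv), $\partial_jh_i\,\partial_kh_i=0$ on a dense set, and therefore everywhere. The invertible Jacobian of $\mathbf h$ thus has exactly one nonzero entry in each row and column. The positions of these entries are locally constant, hence constant. ∎

Theorem 1 makes no use of the form (2). It therefore also reduces noisy or dimension-reducing versions of the model to the corresponding problem with an observed auxiliary variable.

### 4.4 IDENTIFIABILITY WITH GAUSSIAN INDEPENDENT COMPONENTS

Let $r=\infty$, and let $p_i(\cdot\mid c)$ be Gaussian with smooth mean $\mu_i(c)$ and variance $\sigma_i^2(c)$.

**Theorem 4.** *Fix a diffusion satisfying (i) on a manifold without boundary of dimension $d<N$. For $(\mu_i,\log\sigma_i)_{i\le N}$ in a residual subset of $C^\infty(M)^{2N}$, assumptions (ii)–(iv) hold for every $\mathbf f$. Among Gaussian models satisfying (i)–(iv), the components are identified up to order, scale and shift.*

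*Proof.* Since $2N\ge2d+1$, Whitney's embedding theorem gives (ii) on an open dense set.

For (iii), take $\varphi_0=1+\mathbf 1\{s_1\le0\}$, viewed as a function of $\mathbf x$. Then $Q\varphi_0=1+\Phi(-\mu_1/\sigma_1)$, where $\Phi$ is the normal distribution function. This is a continuous open map from the parameters onto the smooth functions with values in $(1,2)$. By Theorem 2(b), the preimage of the typical functions is residual.

The pair $(w_i',w_i'')$ is an invertible linear image of the increment of $(\mu_i/\sigma_i^2,\,1/\sigma_i^2)$ from $c_0$ to $c$. So (iv) holds when these $2N$ parameters take affinely independent values at $2N+1$ fixed distinct states. That condition is open and dense.

Theorem 3 now gives monotone scalar maps between the components. A monotone map that sends one Gaussian law to another is affine. ∎

In particular, one noisy hidden phase on a circle is enough to separate any number of nonlinearly mixed components.

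## 5 CONCLUSION

We showed that unsupervised nonlinear ICA does not need discrete regimes. A hidden diffusion with unknown geometry and irreversible drift can take the place of the auxiliary variable, even when sampled slowly. Its dimension, its emission distributions and the demixing function are determined by the observed law.

Three questions remain open. We do not know whether (iii) can be dropped when the drift does not average out. We identify the transition kernel only for linearly independent emissions. Finally, (1) involves arbitrarily small eigenvalues, so it gives neither a practical estimator nor a rate of convergence.

---

# Appendix

## A Classical results used in the proofs

Appendices A–C treat manifolds without boundary, and Appendix D covers the box. Let $H=-\Delta$ have eigenvalues $0=\nu_1\le\nu_2\le\cdots$. Let $\Pi_K$ be the orthogonal projection onto its first $K$ eigenfunctions, and put

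$$E_K=\sum_{k\le K}\nu_k,\qquad\Theta(\alpha)=\sum_ke^{-\alpha\nu_k}.$$

An operator *of order $j$* is a classical pseudodifferential operator of that order. We use the standard symbol calculus (Hörmander, 1985, Ch. 18). The *mean* of a symbol is its Liouville average over the unit cotangent vectors.

**(F1) Weyl's law and Szegő's theorem** (Guillemin, 1979; Hörmander, 1985, §29.1). We have $\nu_K\sim\text{const}\cdot K^{2/d}$ and $\Theta(\alpha)\sim\operatorname{vol}(M)(4\pi\alpha)^{-d/2}$. If $Y$ is self-adjoint of order zero with principal symbol $y$, then $K^{-1}\operatorname{tr}[(\Pi_KY\Pi_K)^n]$ tends to the mean of $y^n$, for each $n\ge1$.

**(F2) Heat trace** (Gilkey, 1995, §4.1, with Lidskii's theorem). For $\alpha>0$, the operator $e^{\alpha L}$ has a smooth kernel. Its nonzero eigenvalues are $e^{\alpha\lambda_k}$, where the $\lambda_k$ are those of $L$. As $\alpha\to0$,

$$\sum_ke^{\alpha\lambda_k}=\Theta(\alpha)\Big(1-\frac\alpha4\int|b|^2dm+o(\alpha)\Big).$$

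**(F3) Compact operators** (Simon, 2005, Chs. 1 and 9; Dunford and Schwartz, 1963, §XI.9).

- For compact $T$, the product of the $K$ largest eigenvalue moduli is the spectral radius of $\wedge^KT$. It is at most $\|\wedge^KT\|$, the product of the $K$ largest singular values.
- If $x_1\ge x_2\ge\cdots$ and $\sum_{k\le K}x_k\le\sum_{k\le K}y_k$ for all $K$, then $\sum e^{\alpha x_k}\le\sum e^{\alpha y_k}$ for $\alpha>0$.
- If $T$ lies in a Schatten class, then $(I+zT)^{-1}$ is an entire operator function divided by an entire scalar function, both of finite order.

**(F4) Subharmonic functions** (Ransford, 1995, §§2.3, 3.2, 3.4, 5.3, 6.4).

- The logarithm of the spectral radius of a holomorphic operator function is subharmonic.
- Let $u$ be the upper limit of a sequence of subharmonic functions that is locally uniformly bounded above. Its upper semicontinuous regularization $u^*\ge u$ is subharmonic or identically $-\infty$, and $u^*=u$ outside a polar set.
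- A subharmonic function on a domain is constant if it attains its maximum, or if the domain is $\mathbb C$ and the function is bounded above.
- Polar sets have zero area and meet $\mathbb R$ in sets of zero length.

## B Proof of Lemma 1

**Step 1. Every $u\in L^2(m)$ lies in the closed span of $Au,A^2u,\dots$.** We adapt the classical completeness argument for elliptic operators (Agmon, 1962). Suppose that $v\perp A^nu$ for all $n\ge1$. We must show that $v\perp u$.

The function $\langle A(z-A)^{-1}u,v\rangle$ vanishes for large $z$, and therefore on the connected resolvent set of $A$. Let $\lambda$ be an eigenvalue of $L$, and let $P$ be the Riesz projection of $A$ at $e^\lambda$. If $\chi$ is holomorphic near $e^\lambda$, integrating against $\chi(z)/z$ around that point gives

$$\langle\chi(A)Pu,v\rangle=0.$$

By (i), $P$ is also the Riesz projection of $L$ at $\lambda$. On its range, $L=\log A$ for the local branch taking $e^\lambda$ to $\lambda$. Thus the principal part at $\lambda$ of

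$$\rho(z)=\langle(z-L)^{-1}u,v\rangle$$

vanishes. This holds for every $\lambda$, so $\rho$ is entire.

The resolvent of $L$ lies in a Schatten class. By (F3), $\rho$ is an entire quotient of entire functions of finite order, so it has finite order. For unit $w$,

$$\big|\langle Lw,w\rangle+\|\nabla w\|^2\big|\le\|b\|_\infty\|\nabla w\|,$$

so the numerical range of $L$ lies in a parabolic region around the negative axis. Hence $\rho(z)=O(1/|z|)$ at infinity outside any sector about that axis. The Phragmén–Lindelöf principle in a sufficiently narrow sector, followed by Liouville's theorem, gives $\rho\equiv0$. Therefore $\langle u,v\rangle=\lim_{z\to+\infty}z\rho(z)=0$.

**Step 2. Invariant subspaces.** Let $W$ be a closed subspace invariant under every $T_\varphi$, and let $u\in W$. By Step 1, $u=\lim Au_j$ with $u_j\in W$. Thus

$$(Q\varphi)u=\lim T_\varphi u_j\in W .$$

By (ii) and the Stone–Weierstrass theorem, $W$ is invariant under multiplication by every continuous function.

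Apply this to the closed span of the vectors $U1$, with $U$ ranging over words. It contains $1$, so it is all of $L^2(m)$. Apply it also to the common kernel of the functionals $u\mapsto\int Uu\,d\pi$. Any $u$ in this kernel satisfies $\int au\,d\pi=0$ for every continuous $a$, so $u=0$.

**Step 3. Multiplicities.** For words $U,U'$, formula (3) determines the expansion at infinity of

$$z\longmapsto\int U(z-T_\varphi)^{-1}U'1\,d\pi .$$

It therefore determines this meromorphic function on $\mathbb C\setminus\{0\}$. The residue at $\omega\neq0$ is $\int UP_\omega U'1\,d\pi$, where $P_\omega$ is the Riesz projection of $T_\varphi$. By Step 2, the array of these residues, indexed by $(U,U')$, has the same rank as $P_\omega$. That rank is the algebraic multiplicity of $\omega$. ∎

## C Proof of Theorem 2

The main task is to bound $R(V)$ by a constant that does not depend on $V$. This takes three lemmas. Potential theory then turns the bound into an equality.

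**Lemma 2.** *Along a sequence $K\to\infty$, let $P_K$ be orthogonal projections onto $K$-dimensional spaces of smooth functions, with $\operatorname{tr}(HP_K)=(1+o(1))E_K$. Then the limit in (F1) holds with $P_K$ in place of $\Pi_K$. If $Y$ is also positive and invertible, then $K^{-1}\log\det(P_KY|_{\operatorname{ran}P_K})$ tends to the mean of $\log y$.*

*Proof.* Let $w_k\in[0,1]$ be the diagonal entries of $P_K$ in the eigenbasis of $H$. They sum to $K$, so

$$\operatorname{tr}(HP_K)-E_K=\sum_{k>K}(\nu_k-\nu_K)w_k+\sum_{k\le K}(\nu_K-\nu_k)(1-w_k).$$

All terms on the right are nonnegative, and the left side is $o(K\nu_K)$. Fix $\varepsilon>0$. By Weyl's law, for large $K$ and $k\ge(1+\varepsilon)K$, the gap $\nu_k-\nu_K$ is at least a fixed positive multiple of $\nu_K$. Hence $\sum_{k>K}w_k\le\varepsilon K+o(K)$. As $\varepsilon$ is arbitrary,

$$\|P_K-\Pi_K\|_{\rm HS}^2=2\sum_{k>K}w_k=o(K).$$

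The difference has rank at most $2K$, so its trace norm is also $o(K)$. Replacing $\Pi_K$ by $P_K$ one factor at a time proves the first claim. For the second, approximate the logarithm by polynomials on a compact interval of $(0,\infty)$ that contains the spectrum of $Y$ and the values of $y$. ∎

The next lemma uses the averaging conjugation that Sjöstrand (2000) applied to damped waves.

**Lemma 3.** *For each $\ell>0$ there is an invertible operator $S$ of order zero such that $SLS^{-1}=-H+B$, where $B$ has order one and $B_0=(B+B^*)/2$ has order zero. The principal symbol of $B_0$ has mean*

$$\theta_\ell=\frac d4\|\beta_\ell\|_2^2-\frac14\int|b|^2dm .$$

*Proof.* Identify vectors with covectors $\xi$, and extend $\beta_\ell$ to be homogeneous of degree zero. Put $p=|\xi|^2$ and $j=\langle b,\xi\rangle$. Let $\Gamma_\tau$ be the Hamiltonian flow of $|\xi|$, which is the unit-speed geodesic flow, and define

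$$g=-\frac12\int_0^\ell\Big(1-\frac\tau\ell\Big)\,\frac j{|\xi|}\circ\Gamma_\tau\,d\tau .$$

We use the Poisson bracket for which $i[Y,Y']$ has principal symbol $\{y,y'\}$. Then $\{p,g\}=2|\xi|\,\partial_\tau(g\circ\Gamma_\tau)|_{\tau=0}$, and integration by parts gives

$$\{g,p\}=|\xi|\beta_\ell-j. \tag{5}$$

Let $G$ be self-adjoint of order zero with principal symbol $g$, and set $S=e^G$. Write $L=-H+iB_1-\frac12\operatorname{div}b$, where $B_1$ is symmetric with principal symbol $j$. Modulo operators of order $-1$,

$$SLS^{-1}=-H+\big(iB_1-[G,H]\big)+\Big(-\tfrac12\operatorname{div}b+i[G,B_1]-\tfrac12[G,[G,H]]\Big).$$

The first bracket is skew-symmetric. The second is symmetric of order zero, with principal symbol

$$-\tfrac12\operatorname{div}b+\{g,y\},\qquad y=j+\tfrac12\{g,p\}.$$

The mean of a symbol of degree zero equals its expectation $\mathbb E_p$ under the probability measure proportional to $e^{-p}\,dc\,d\xi$. The divergence has mean zero. Moreover $\int\{g,ye^{-p}\}\,dc\,d\xi=0$, because Hamiltonian fields are divergence-free and $y=O(|\xi|)$ leaves no boundary term at $\xi=0$. With (5), this gives

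$$\mathbb E_p\{g,y\}=\mathbb E_p\big[y\{g,p\}\big]=\tfrac12\,\mathbb E_p\big[|\xi|^2\beta_\ell^2-j^2\big].$$

Each orthonormal coordinate of $\xi$ has variance $1/2$, so this equals $\theta_\ell$. ∎

The third lemma combines the trace formula for evolving volumes (Constantin and Foias, 1985) with a subspace version of the Dirichlet quotient estimate (Bardos and Tartar, 1973).

**Lemma 4.** *With $S$ as in Lemma 3, every continuous complex $V$ satisfies*

$$\limsup_{K\to\infty}\frac{\log\|\wedge^K(Se^VAS^{-1})\|+E_K}{K}\le\theta_\ell+\int\operatorname{Re}V\,dm .$$

*Proof.* The left side for $V$ exceeds that for $V'$ by at most $\log\|Se^{V-V'}S^{-1}\|$, which tends to zero as $V'\to V$ uniformly. We may therefore assume that $V$ is smooth.

Put $\tilde L=-H+B$ and $Y=Se^VS^{-1}$. Then $Y$ is invertible of order zero with principal symbol $e^V$, and the operator in the lemma is $Ye^{\tilde L}$. It suffices to consider a sequence of $K$ along which the quotient in the lemma is bounded below.

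Let $W$ be spanned by the first $K$ right singular vectors of $Ye^{\tilde L}$. Their singular values are nonzero, so they are smooth, and $e^{\tau\tilde L}W$ has dimension $K$ for $0\le\tau\le1$. Let $P_\tau$ be the orthogonal projection onto this space, and put $E(\tau)=\operatorname{tr}(HP_\tau)\ge E_K$.

Differentiating the Gram determinant shows that the logarithm of the $K$-dimensional volume grows at the rate $\operatorname{Re}\operatorname{tr}(\tilde LP_\tau)$. Hence

$$\begin{aligned}\log\|\wedge^K(Ye^{\tilde L})\|+E_K={}&-\int_0^1\big(E(\tau)-E_K\big)\,d\tau+\int_0^1\operatorname{tr}(B_0P_\tau)\,d\tau\\&+\tfrac12\log\det\big(P_1Y^*Y|_{\operatorname{ran}P_1}\big).\end{aligned} \tag{6}$$

The last two terms are $O(K)$, and the left side is bounded below by a multiple of $K$. Therefore

$$\int_0^1\big(E(\tau)-E_K\big)\,d\tau=O(K). \tag{7}$$

We next turn this averaged bound into a bound at each time. Write $P=P_\tau$ and $P^\perp=I-P$. The derivative of $P$ is $P^\perp\tilde LP$ plus its adjoint, so

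$$\begin{aligned}E'(\tau)&=-2\|P^\perp HP\|_{\rm HS}^2+2\operatorname{Re}\langle P^\perp BP,P^\perp HP\rangle_{\rm HS}\\&\le\tfrac12\|BP\|_{\rm HS}^2\le C\big(E(\tau)+K\big).\end{aligned}$$

The last step holds because $B$ has order one, and $C$ does not depend on $K$. For $0<\eta<\tau\le1$, apply Gronwall's inequality from each starting time in $[\tau-\eta,\tau]$ and average. By (7),

$$E(\tau)\le e^{C\eta}\big(E_K+K+O(K)/\eta\big).$$

Since $K=o(E_K)$ and $\eta$ is arbitrary, $E(\tau)/E_K\to1$ for every $\tau\in(0,1]$.

Lemma 2 now applies at each such time. Divide (6) by $K$. The first term on the right is nonpositive. The second tends to $\theta_\ell$ by bounded convergence, and the third tends to $\int\operatorname{Re}V\,dm$. ∎

**Proof of Theorem 2(a).** The identity (6) also holds with $S=Y=I$ and $B_0=-\frac12\operatorname{div}b$. With $C_0=\frac12\|\operatorname{div}b\|_\infty$, it gives $\|\wedge^KA\|\le e^{C_0K-E_K}$. By (F3),

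$$|\omega_k(a)|\le\|a\|_\infty e^{C_0-E_k/k},\qquad Z_\alpha(a)\le\|a\|_\infty^\alpha e^{C_0\alpha}\,\Theta(\alpha). \tag{8}$$

In the other direction, (F2) gives

$$Z_\alpha(1)=\sum_k|e^{\alpha\lambda_k}|\ge\Theta(\alpha)\Big(1-\frac\alpha4\int|b|^2dm+o(\alpha)\Big). \tag{9}$$

Thus $Z_\alpha(1)\sim\Theta(\alpha)$, which is the first claim.

Fix $V$, $\ell$ and a number $\gamma>\theta_\ell+\int\operatorname{Re}V\,dm$. Conjugation by $S$ preserves eigenvalues. By Lemma 4 and (F3), there is $C_1\ge0$ such that

$$\sum_{k\le K}\log|\omega_k(e^V)|\le C_1+\sum_{k\le K}(\gamma-\nu_k)\qquad\text{for all }K .$$

Absorb $C_1$ into the first summand and apply (F3) again:

$$Z_\alpha(e^V)\le e^{\alpha\gamma}\big(\Theta(\alpha)+e^{\alpha C_1}-1\big).$$

Since $\Theta(\alpha)\to\infty$, division by (9) yields $F(e^V)\le\gamma+\frac14\int|b|^2dm$. The last term cancels the negative term of $\theta_\ell$, so

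$$R(V)\le\frac d4\|\beta_\ell\|_2^2 .$$

Letting $\ell\to\infty$ bounds $\kappa$ from above. Also $R(0)=0$, so $\kappa\ge0$, and $1$ is typical whenever $\kappa=0$.

**Proof of Theorem 2(c).** The ordered eigenvalue moduli of a compact operator are continuous in the operator norm. The first bound in (8) controls the tails of $Z_\alpha$, so $Z_\alpha$ is continuous in the supremum norm.

Put $\Lambda_K(a)=\sum_{k\le K}\log|\omega_k(a)|$. The Gibbs variational formula and summation by parts give

$$\log Z_\alpha(a)=\sup_w\Big[\alpha\sum_K(w_K-w_{K+1})\Lambda_K(a)-\sum_kw_k\log w_k\Big],$$

where $w$ ranges over nonincreasing probability vectors of finite support, and terms with zero weight are omitted. By (F3) and (F4), each $\Lambda_K(e^{V_z})$ is subharmonic in $z$. An upper semicontinuous supremum of subharmonic functions is subharmonic. Since $\int\operatorname{Re}V_z\,dm$ is harmonic, the functions

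$$u_n(z)=F_n(e^{V_z})-\int\operatorname{Re}V_z\,dm$$

are subharmonic. By (8) and (9), they are locally uniformly bounded above.

Their upper limit is $u(z)=R(V_z)\le\kappa$. If $u(z_0)=\kappa$, then $u^*$ attains its maximum at $z_0$. By (F4), $u^*\equiv\kappa$, and $u=\kappa$ outside a polar set.

**Proof of Theorem 2(b).** Passing from subharmonicity to a dense $G_\delta$ is an idea used for scattering resonances by Christiansen and Hislop (2005). Here the uniform bound of part (a) removes the need for an explicit extremal example.

Suppose that $V_z$ is affine in $z\in\mathbb C$. Then $u^*\le\kappa<\infty$ on the whole plane, so $u^*$ is constant. Consequently

$$R(V_z)=\sup_{z'\in\mathbb C}R(V_{z'})\qquad\text{for almost every real }z. \tag{10}$$

Fix $\varepsilon>0$, and choose real $U_1,U_2$ with $R(U_1+iU_2)>\kappa-\varepsilon$. Applying (10) to $U_1+zU_2$ gives a real $U$ with $R(U)>\kappa-\varepsilon$. For any real $V$, apply (10) to $(1-z)V+zU$ and take $z$ near zero. This shows that $\{R>\kappa-\varepsilon\}$ is dense in the real space $C^r(M)$.

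In that space,

$$\{R=\kappa\}=\bigcap_{j,n_0\ge1}\ \bigcup_{n\ge n_0}\Big\{V:\ F_n(e^V)-\int V\,dm>\kappa-\frac1j\Big\}.$$

Each union is open, and it is dense because it contains $\{R>\kappa-1/j\}$. Baire's theorem and the homeomorphism $V\mapsto e^V$ complete the proof. ∎

## D The reflecting box

Reflect the box across its walls to form a flat torus made of $2^d$ copies. The drift extends to a smooth field that is equivariant under the group $\mathcal G$ of coordinate reflections. The reflected diffusion is the folded image of the torus diffusion, and functions on the box are the $\mathcal G$-invariant functions on the torus. Each extended $b_i$ is odd in the $i$-th coordinate, so the extended drift has mean zero. Hence $\beta_\infty=0$.

Run Appendices B and C on the invariant subspace of $L^2$ of the torus. The symbol $g$ in Lemma 3 is invariant, so averaging over $\mathcal G$ makes $G$ commute with the reflections. Continuous invariant functions are uniform limits of smooth invariant ones, as Lemma 4 requires. It remains to check (F1) and (F2) on this subspace.

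The trace of an invariant operator $X$ on the subspace is $2^{-d}\sum_{\iota\in\mathcal G}\operatorname{tr}(X\iota)$. The identity element gives the torus formulas, and Weyl's law follows by counting products of cosines. We show that the other elements contribute negligibly.

For (F1), let $\Pi$ project onto the $K$ Fourier modes $e_k$ in a large ball. Partial eigenspaces can be ignored, since their dimensions are $o(K)$. The torus version of (F1) gives

$$\|(I-\Pi)Y\Pi\|_{\rm HS}^2=\operatorname{tr}(\Pi Y^2)-\operatorname{tr}[(\Pi Y\Pi)^2]=o(K).$$

So $(\Pi Y\Pi)^n-\Pi Y^n\Pi$ has trace norm $o(K)$. The entries $\langle Y^ne_{\iota k},e_k\rangle$ of an operator of order zero tend to zero uniformly as $|k-\iota k|\to\infty$. If $\iota$ is not the identity, only $o(K)$ modes have $|k-\iota k|$ below any fixed bound. The corresponding trace is therefore $o(K)$.

For (F2), the drift vanishes near the fixed points of every $\iota$ other than the identity. By locality of the heat kernel, $\operatorname{tr}(e^{\alpha L}\iota)-\operatorname{tr}(e^{\alpha\Delta}\iota)$ is then $O(\alpha^n)$ for every $n$. So both (F1) and (F2) hold for the box, and Lemma 1 and Theorem 2 follow as before. ∎
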